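\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\hh}{\mathfrak h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\bL}{\mathbb L}
\newcommand{\bS}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf 1}

\title{\bf A Global Maximum Principle for Partially Observed Forward-Backward
Stochastic Systems with State-Dependent Observation Jumps and Nondegenerate
Hidden Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

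\begin{document}
\maketitle

\noindent{\bf Abstract:}
We prove a global maximum principle for progressive optimal control of a
partially observed forward-backward system with random jumps, in which the
jump size of the observation is an arbitrary Borel function of the state and
the control. This covers exact readings of the state at random times. Such
observations have no likelihood, and Girsanov's theorem does not reduce the
problem to one with a fixed filtration. The control domain is any Polish space
and the horizon is any finite time. The drifts of the state and the
observation, and the jump intensity, may depend on the backward components.
We work with weak solutions. We assume a scalar state, a finite jump measure,
uniformly nondegenerate unobserved Brownian noise, Lipschitz diffusion
coefficients, bounded data in the state equations, and bounded continuous
derivatives in the backward components. The adjoint fields solve backward
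stochastic partial differential equations indexed by the observed history.
The Hamiltonian contains a term for the information carried by a jump, and an
explicitly solved example shows that the principle fails without this term.

\section{Introduction}

For a nonconvex control domain, necessary conditions of optimality are derived
by spike variations. In the controlled {\it stochastic differential equation}
(SDE for short)
\[
dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t,u_t)dW_t,
\]
a spike of length $\ep$ moves the state by an amount of order $\sqrt\ep$. Peng
\cite{Peng90} accounted for this by a second-order adjoint equation. Hu
\cite{Hu17} extended the resulting global maximum principle to recursive
utilities, and Hu, Ji and Xue \cite{HJX18} to fully coupled forward-backward
equations.

Controlled jumps were studied by Tang and Li \cite{TL94}. Song, Tang and Wu
\cite{STW20} avoided a faulty estimate in that paper by using progressive
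controls and leaving the control unchanged at the jump times. For fully
observed forward systems, Ma, Meng and Tang \cite{MMT26} recently obtained the
condition for predictable controls. It involves finite differences of the
random cost field.

Under partial observation, the maximum principle goes back to Bensoussan
\cite{Ben83}, Li and Tang \cite{LT95} and Tang \cite{Tang98}, among others.
The work closest to ours is that of Zheng and Shi \cite[Theorem 3.1]{ZS}. They
treat a {\it forward-backward SDE with random jumps} (FBSDEP for short),
observed through
\begin{equation}\label{oldobs}
dY_t=b_2(t,x_t,u_t)dt+\sigma_3(t)d\tilde W^2_t
+\int_{\cE_2}f_3(t,e)\tilde N_2'(de,dt),
\end{equation}
where the jumps have intensity $\lambda(t,x_{t-},e)\nu_2(de)$. Later work
covers risk-sensitive criteria \cite{LS25}, infinite-dimensional states
\cite{QYCZ26}, counting observations with state-dependent or vanishing
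intensities \cite{XY26a,XY26b}, and Bayesian updates at discrete times
\cite{BBST}.

In \eqref{oldobs} the state affects the rate of the jumps but not the map
$f_3$. This allows a change of measure after which the observation is a noise
that does not depend on the control. The optimal control can then be held
fixed, as a process, outside the spike. The argument breaks down when $f_3$
depends on the state. If $f_3=e^x$, for instance, each jump reveals the state,
and different states give mutually singular laws of the jump size. Control
problems with such noise-free observations have been studied by dynamic
programming \cite{PT08,Cal18}. We know of no global maximum principle for
controlled diffusions observed in this way.

We extend the theorem of Zheng and Shi in three respects.

(1) The coefficient $f_3$ may be any Borel function of $(t,x,u,e)$. The
Hamiltonian in Theorem \ref{main} then compares the continuation costs after
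the different observations that different actions produce. The condition holds
for every action and for every strategy adopted after the next observed jump.
Section 4 shows that the new term cannot be omitted.

(2) The observation drift may depend on all the backward components. This case
is left open in \cite[Section 3.1]{ZS}. The state drift and the jump intensity
may depend on them too. The system is then coupled, and we need neither a small
horizon nor a monotonicity condition.

(3) We do not assume, as is done in \cite[Section 3.1]{ZS}, that no unobserved
jump falls in the spike interval.

These extensions require other hypotheses. As in \cite{ZS}, the state is
scalar and the jump measure is finite. In addition, the unobserved Brownian
noise must be uniformly nondegenerate. The forward coefficients and the data
of the backward equation must be bounded, the running cost must be Lipschitz
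in the backward components, and all bounds must be uniform in the control.
Our theorem therefore does not contain the degenerate or unbounded cases of
\cite{ZS}. Without nondegeneracy, the cost in (2) need not even be well
defined (Remark \ref{degenerate}).

We hold the optimal control fixed as a function of the observed path. That
function is merely measurable, so the continuation cost is merely measurable
in the state at the time of a reading, even for smooth data. Taylor expansion
of the state is thus unavailable. We use instead Sobolev solutions of
{\it backward stochastic partial differential equations} (BSPDEs for short).
Several ingredients are borrowed. Decoupling fields come from
\cite{MPY94,MYZ12}, and cost fields serve as adjoint variables in
\cite{Ben83,Zhou93,MMT26}. The splitting at jump times follows the idea of
\cite{Pham10}, where a density hypothesis is imposed. Finely distributed
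spikes are used in \cite{LY95}. Our linear estimates use the energy method for
super-parabolic BSPDEs (see \cite{DT12}). Lemma \ref{IW} is a version of
Krylov's estimate \cite{Kry80} and of the generalized It\^o--Wentzell formula
\cite{Kry11,TY11}.

Section 2 formulates the problem and solves the state equation. Section 3
derives the maximum principle, and Section 4 applies it to a problem with
costly readings. Section 5 concludes. Lemma \ref{IW} is proved in the
Appendix.

\section{Problem Formulation and Preliminaries}

Fix $T>0$, $x_0\in\R$, Polish spaces $U$ and $\cE$, and a finite measure $\nu$
on $\cE$. A {\it basis} is a filtered probability space
$(\Omega,\cF,(\cF_t),P)$ satisfying the usual conditions, with a
two-dimensional $(\cF_t)$-Brownian motion $(W^1,W^2)$ and an $(\cF_t)$-Poisson
random measure $N$ of intensity $\nu(de)dt$. Put $\tilde N=N-\nu(de)dt$.
The backward components $\Theta_t=(y_{t-},z^1_t,z^2_t,\tilde z_t)$ take values
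in the Hilbert space $\mathbb H=\R^3\times L^2(\nu)$.

The state equation is the FBSDEP
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_t&=b_1(t,x_t,\Theta_t,u_t)dt+\sigma_1(t,x_t,u_t)dW^1_t
 +\sigma_2(t,x_t,u_t)d\tilde W^2_t\\
&\quad+\int_\cE f(t,x_{t-},u^-_t,u^e_t,e)\tilde N'(de,dt),\\
-dy_t&=g(t,x_t,\Theta_t,u_t)dt-\sum_{i=1}^2z^i_tdW^i_t
 -\int_\cE\tilde z_t(e)\tilde N(de,dt),\qquad y_T=\phi(x_T),
\end{aligned}\right.
\end{equation}
started at $x_0$, where
\[
d\tilde W^2_t=dW^2_t-h(t,x_t,\Theta_t,u_t)dt,\qquad
\tilde N'(de,dt)=N(de,dt)-\lambda(t,x_{t-},\Theta_t,u^-_t,e)\nu(de)dt.
\]
The actions $u^-_t$ and $u^e_t$ before and after a jump are defined below. The
observation is
\begin{equation}\label{obs}
dY_t=\sigma_3(t)dW^2_t+\int_\cE f_3(t,x_{t-},u^-_t,e)N(de,dt),\qquad Y_0=0.
\end{equation}
A jump with $f_3=0$ is not observed. Let
\begin{equation}\label{Z}
dZ_t=Z_{t-}\Big[h\,dW^2_t+\int_\cE(\lambda-1)\tilde N(de,dt)\Big],\qquad Z_0=1.
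\end{equation}
The cost is the expectation under the physical measure $\bar P=Z_TP$:
\begin{equation}\label{cost}
J(u)=E\Big[\int_0^TZ_t\,l(t,x_t,\Theta_t,u_t)dt+Z_T\Phi(x_T)+\Gamma(y_0)\Big].
\end{equation}

Observing $Y$ amounts to observing $W^2$ and the jumps of $Y$. Since these
jumps depend on the control, we define controls as functions of the observed
path.

\begin{definition}
A {\it history} of length $|\hh|=n$ is a tuple
$\hh=(t_1,m_1,\dots,t_n,m_n,\mathrm w)$, where $0<t_1<\dots<t_n\le T$,
$m_i\ne0$, and $\mathrm w$ is a continuous path stopped at $t_n$. Its
{\it time} is $s=t_n$. The empty history $\emptyset$ has time $0$. For $t>s$,
$\omega\in C[0,T]$ and $m\neq0$, the history $\hh\oplus(t,\omega,m)$ is
obtained by continuing $\mathrm w$ with the increments of $\omega$ on $[s,t]$
and appending $(t,m)$.

A Borel function of $(\hh,t,\omega)$, $s\le t\le T$, is {\it nonanticipative}
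if it depends on $\omega$ only through its increments on $[s,t]$. A
{\it strategy} is a nonanticipative $U$-valued function $u^\hh_t(\omega)$.
\end{definition}

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the jump times of $Y$, equal
to $\infty$ once the jumps are exhausted. Let $\hh_t$ be the history formed by
the jumps of $Y$ in $[0,t]$ and the path of $W^2$. In \eqref{state} and
\eqref{obs},
\[
u_t=u^{\hh_t}_t(W^2),\qquad u^-_t=u^{\hh_{t-}}_t(W^2),
\]
and $u^e_t$ is the value that $u_t$ takes if $N$ has an atom at $(t,e)$.
We minimize $J$ over all strategies.

All coefficients are Borel. We assume that there are constants $K,\kappa>0$
with the following properties.

\smallskip
{\bf (A1)}\quad $b_1,h,\sigma_1,\sigma_2,f,\sigma_3,\sigma_3^{-1}$ are bounded
by $K$, and $0\le\lambda\le K$. The functions $\sigma_1,\sigma_2$ are
$K$-Lipschitz in $x$.

{\bf (A2)}\quad $b_1,h,\lambda,g,l$ are continuously differentiable in
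$\Theta$, with gradients bounded by $K$. The function $\Gamma$ is $C^1$, the
functions $\phi,\Phi$ are locally Lipschitz, and for all $v\in U$
\[
|g(t,x,0,v)|+|\phi(x)|+|\phi'(x)|\le K,\qquad
|l(t,x,0,v)|+|\Phi(x)|+|\Phi'(x)|\le Ke^{|x|}.
\]

{\bf (A3)}\quad $\sigma_1^2\ge\kappa$.
\smallskip

Nothing beyond measurability is required of $f_3$. A {\it solution} consists
of a basis, adapted RCLL processes $x,y,Y$, and predictable $z^1,z^2,\tilde z$,
which satisfy \eqref{state}, \eqref{obs} and
$E[\sup_ty_t^2+\int_0^T|\Theta_t|^2dt]<\infty$. Theorem \ref{solv} shows that
solutions exist and all have the same cost.

\begin{remark}
Under $\bar P$, the process $\tilde W^2$ is a Brownian motion and $\tilde N'$
is a compensated measure. If $f_3$ is $\nu$-integrable, \eqref{obs} reads
\[
dY_t=b_2\,dt+\sigma_3\,d\tilde W^2_t+\int_\cE f_3\,\tilde N'(de,dt),\qquad
b_2=\sigma_3h+\int_\cE f_3\lambda\,d\nu.
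\]
The model of \cite{ZS} has $\cE=\cE_1\sqcup\cE_2$, with $f_3=0$, $\lambda=1$
on $\cE_1$ and $f_3=f_3(t,e)$, $\lambda=\lambda(t,x,e)$ on $\cE_2$. There $f$
depends on the control only through $u^e_t$, which is the progressive
structure. Dependence through $u^-_t$ alone gives the predictable structure.
\end{remark}

We use two standard facts. First, since the coefficients are bounded, for all
$p_1,p_2\ge0$
\begin{equation}\label{mom}
E\Big[\sup_{t'\ge t}Z_{t'}^{p_1}e^{p_2|x_{t'}|}\Big|\cF_t\Big]
\le CZ_t^{p_1}e^{p_2|x_t|}.
\end{equation}
Second, let $\beta\ge0$ be progressive, with
$E[\int_t^{t_1}\beta\,dt'|\cF_t]\le c$ for $t\in[t_0,t_1]$. Then, for adapted
RCLL $X\ge0$,
\begin{equation}\label{pot}
E\int_{t_0}^{t_1}X_t\beta_t\,dt\le c\,E\sup_{[t_0,t_1]}X .
\end{equation}
To see this, replace $X$ by its running maximum and integrate by parts.

\subsection{Existence, uniqueness and estimates for BSPDEs}

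Fix $s\in[0,T]$. We work on Wiener space, with the augmented filtration of the
increments of $\omega$ after $s$, and write $E_t$ for conditional expectation.
A {\it field} is a progressively measurable function of $(t,\omega,x)$. For
$\alpha\ge1$, $p\ge2$ and $k\in\mathbb Z$, put $\mu_k(x)=e^{-2p|x-k|}$ and
\[
\|r\|_{t,k}^2=E_t\int_t^Te^{2\alpha(t'-t)}|r_{t'}|_{\mu_k}^2dt',\qquad
|\varphi|_\mu^2=\int_\R\varphi^2\mu\,dx .
\]
We omit the subscripts when $(t,k)=(s,0)$. Unless stated otherwise, $\alpha=1$
and $p=2$. The norm of $L^2(I_j)$, where $I_j=[j,j+1)$, is denoted by
$|\cdot|_j$. Constants $C$ may depend on $p$, but not on $\alpha,s,t,j,k$, the
history or the strategy.

Let $\bL$ be the space of fields with $\|r\|<\infty$. Let $\bS$ be the space of
fields
\[
w_t=w_T+\int_t^TDw_{t'}\,dt'-\int_t^T\psi^w_{t'}\,d\omega_{t'}
\]
with deterministic $w_T\in H^1(\mu_0dx)$ and
$w,w_x,w_{xx},\psi^w,\psi^w_x,Dw\in\bL$. The fields $Dw$ and $\psi^w$ are
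determined by $w$, and $w_s$ is deterministic. Set
\begin{gather*}
[w]_{t,k}^2=\alpha e^{2\alpha(T-t)}|w_T|^2_{H^1(\mu_kdx)}
+\|Dw\|_{t,k}^2+\|w_{xx}\|_{t,k}^2,\\
\Lambda w(t,x)=\sup_{|\xi-x|\le K+1}(|w|+|w_x|+|\psi^w|)(t,\xi).
\end{gather*}

\begin{lemma}\label{energy}
Each $w\in\bS$ is continuous in $t$ with values in $H^1(\mu_0dx)$, and
\begin{gather*}
|w_x(t)|_{\mu_k}^2+\|\psi^w_x\|_{t,k}^2\le C[w]_{t,k}^2,\\
E_t\sup_{t'\ge t,\,x}e^{2\alpha(t'-t)}\mu_k(x)w_{t'}(x)^2
+\|\Lambda w\|_{t,k}^2\le C\alpha^{-1/2}[w]_{t,k}^2 .
\end{gather*}
In particular, $\bS$ is complete for the norm $[\,\cdot\,]$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_k$ and $\psi=\psi^w$. Suppress $(t,k)$, and let $(\cdot,\cdot)$
be the bilinear form of $\|\cdot\|$. It\^o's formula for the squared norm
\cite{KR81} gives the continuity and the identities
\begin{align}
|w_t|_\mu^2+2\alpha\|w\|^2+\|\psi\|^2
&=e^{2\alpha(T-t)}|w_T|_\mu^2+2(Dw,w),\notag\\
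|w_x(t)|_\mu^2+2\alpha\|w_x\|^2+\|\psi_x\|^2
&=e^{2\alpha(T-t)}|w_x(T)|_\mu^2
-2\big(Dw,w_{xx}+\tfrac{\mu'}{\mu}w_x\big).\label{id}
\end{align}
Here $|\mu'/\mu|=2p$. By the Young and Burkholder--Davis--Gundy inequalities,
\begin{align*}
E_t\sup_{t'\ge t}e^{2\alpha(t'-t)}|w_{t'}|_\mu^2+\alpha\|w\|^2+\|\psi\|^2
&\le C\alpha^{-1}[w]^2,\\
E_t\sup_{t'\ge t}e^{2\alpha(t'-t)}|w_x(t')|_\mu^2+\alpha\|w_x\|^2+\|\psi_x\|^2
&\le C[w]^2 .
\end{align*}
For an interval $I$ of length at least one,
$\sup_I\varphi^2\le\int_I(\varphi^2+2|\varphi\varphi_x|)dx$. Apply this to
$\varphi=w,w_x,\psi$ and use the Cauchy--Schwarz inequality. Since $\mu$
varies by a bounded factor on intervals of bounded length, the second
assertion follows.
\end{proof}

Let $\mathcal K=\{(a,\sigma):\kappa+\sigma^2\le a\le2K^2\}$. This set is convex
and compact. It contains $(\kappa,0)$ and $(\sigma_1^2+\sigma_2^2,\sigma_2)$.
For a $\mathcal K$-valued field $\pi=(a,\sigma)$, write
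$\cP^\pi w=\frac12aw_{xx}+\sigma\psi^w_x$.

\begin{lemma}\label{linear}
(i) Let $w\in\bS$ and $r\in\bL$. Suppose that
$|Dw-\cP^\pi w|_j\le M|\Lambda w|_j+|r|_j$ for all $j$, a.e.\ in $(t,\omega)$.
Then
\[
[w]_{t,k}^2\le C_M\big(\alpha e^{2\alpha(T-t)}|w_T|^2_{H^1(\mu_kdx)}
+\|r\|_{t,k}^2\big).
\]

(ii) Let $F:\bS\to\bL$. Suppose that for all $w,w'$ there is a field $\pi$ such
that
\[
|Fw-Fw'-\cP^\pi(w-w')|_j\le M|\Lambda(w-w')|_j\quad\text{for all }j.
\]
Then, for each $r\in\bL$ and each terminal value in $H^1(\mu_0dx)$, the
equation $Dw=Fw+r$ has a unique solution in $\bS$.
\end{lemma}

\begin{proof}
(i) Put $R=Dw-\cP^\pi w$. Then
\[
2(Dw,w_{xx})+\|\psi_x\|^2\ge
\kappa\|w_{xx}\|^2+\|\sigma w_{xx}+\psi_x\|^2+2(R,w_{xx}).
\]
Also $4p\|Dw\|\|w_x\|\le2\alpha\|w_x\|^2+2p^2\alpha^{-1}\|Dw\|^2$ and
$\|Dw\|\le\|R\|+C\|w_{xx}\|+C\|\psi_x\|$. Hence \eqref{id} gives
\[
[w]^2\le C\big(\alpha e^{2\alpha(T-t)}|w_T|_{H^1}^2+\|R\|^2+\alpha^{-1}[w]^2\big).
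\]
By Lemma \ref{energy}, $\|R\|^2\le CM^2\alpha^{-1/2}[w]^2+C\|r\|^2$. This
proves (i) for $\alpha\ge\alpha_0(M,p)$. The norms with
$1\le\alpha\le\alpha_0$ are uniformly equivalent, so (i) holds for all
$\alpha$.

(ii) First let $F_0w=\frac\kappa2w_{xx}$. Call $r$ {\it elementary} if it is a
finite sum of products of a bounded progressive process and a function in
$C_c^\infty(\R)$. For such $r$ and for $w_T\in C_c^\infty$, the solution is
\[
w_t=E_t\Big[e^{(T-t)F_0}w_T+\int_t^Te^{(t'-t)F_0}r_{t'}dt'\Big],
\]
with $\psi^w$ given by martingale representation in $H^2$. Density and (i)
extend solvability to all data.

As $\mathcal K$ is convex, $F_c=F_0+c(F-F_0)$ satisfies the hypothesis for each
$c\in[0,1]$. By Lemma \ref{energy}, $F-F_0$ is Lipschitz from $\bS$ to $\bL$.
Suppose the assertion holds for $F_c$. Map $w$ to the solution $w'$ of
$Dw'=F_cw'+(c'-c)(F-F_0)w+r$. By (i), this map is a contraction when $|c'-c|$
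is below a constant independent of $c$. Finitely many steps reach $c=1$.
\end{proof}

These iterations preserve measurability in a parameter. We always choose
jointly Borel versions of the solutions and their derivatives. By uniqueness,
a solution does not change when $p$ is increased.

In the next lemma, fields are evaluated at $\omega=W^2$.

\begin{lemma}\label{IW}
On a basis, let
$dx_t=b_tdt+\sum_i\sigma_{i,t}dW^i_t+\int_\cE f_t(e)N(de,dt)$, and let $Z$ solve
\eqref{Z}. Suppose that $b,\sigma_i,f,h,\lambda$ are predictable processes, that
$b$ is bounded, and that the bounds in {\bf (A1)} and {\bf (A3)} hold.

(i) For $r\in\bL$ and $t\ge s$, on the event $\{x_t\in I_k\}$,
\[
E\Big[\int_t^TZ_{t'}|r(t',x_{t'})|dt'\Big|\cF_t\Big]
\le C\alpha^{-1/4}Z_t\|r\|_{t,k}.
\]

(ii) For $w\in\bS$,
\begin{align*}
dw_t(x_t)&=\big[-Dw+\tfrac12(\sigma_1^2+\sigma_2^2)w_{xx}
+\sigma_2\psi^w_x+bw_x\big]dt+\sigma_1w_xdW^1_t\\
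&\quad+(\sigma_2w_x+\psi^w)dW^2_t
+\int_\cE[w_t(x_{t-}+f_t(e))-w_t(x_{t-})]N(de,dt).
\end{align*}

Both statements remain true if $s$ is a stopping time and the fields depend on
an $\cF_s$-measurable parameter, with norms bounded in that parameter. In (i),
$t$ is then replaced by $t\vee s$.
\end{lemma}

\subsection{Decoupling random fields and solvability of the state equation}

Fix a history $\hh$ with time $s$, an action $v\in U$ and a strategy $u$.
Consider a jump $e$ at time $t>s$ from the state $x$. It produces the
observation $m=f_3(t,x,v,e)$ and the new state
\[
x'=x+f(t,x,v,v',e).
\]
If $m=0$, then $v'=v$. If $m\ne0$, the history becomes
$\hh'=\hh\oplus(t,\omega,m)$, and $v'=u^{\hh'}_t$. Put
\[
b=b_1-\sigma_2h-\int_\cE(x'-x)\lambda\,d\nu .
\]
This function is bounded, and it is $C^1$ in $\Theta$ with bounded gradient.

For fields $w,V$ and functions $q,Q$ of $(t,\omega,x,e)$, define
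\begin{align*}
\cP w&=\tfrac12(\sigma_1^2+\sigma_2^2)w_{xx}+\sigma_2\psi^w_x,\qquad
\Delta w=\one_{\{m=0\}}w(x')-w(x),\\
\Theta[w,q]&=\big(w,\ \sigma_1w_x,\ \sigma_2w_x+\psi^w,\ \Delta w+q\big).
\end{align*}
With $b,h,\lambda,g,l$ evaluated at $(t,x,\Theta[w,q],v)$, define
\begin{align*}
A(w,q)&=\cP w+bw_x+\int_\cE(\Delta w+q)d\nu+g,\\
\cM V&=\cP V+bV_x+h(\sigma_2V_x+\psi^V)+\int_\cE\lambda\,\Delta V\,d\nu,\\
G(w,V,q,Q)&=\cM V+\int_\cE\lambda Q\,d\nu+l .
\end{align*}
The map $\Theta[\cdot,\cdot]$ is linear, and
\begin{equation}\label{cell}
\sup_{I_j}|\Theta[w,0]|\le C|\Lambda w|_j .
\end{equation}

The {\it fields of the strategy} $u$ are families $\theta^\hh,V^\hh\in\bS$,
measurable in $\hh$, such that with $v=u^\hh_t(\omega)$
\begin{gather}
D\theta^\hh=A(\theta^\hh,q),\quad\theta^\hh_T=\phi,\qquad
DV^\hh=G(\theta^\hh,V^\hh,q,Q),\quad V^\hh_T=\Phi,\label{fields}\\
(q,Q)=\one_{\{m\ne0\}}\big(\theta^{\hh'}_t(x'),V^{\hh'}_t(x')\big).\label{cont}
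\end{gather}
In \eqref{cont}, $t$ is the time of $\hh'$, so $\theta^{\hh'}_t$ and
$V^{\hh'}_t$ are deterministic continuous functions. Thus $q$ and $Q$ are
defined at every point, and no measure on the set of jump sizes is needed.

\begin{theorem}\label{fieldthm}
Let {\bf (A1)}--{\bf (A3)} hold. Each strategy has unique fields for which
$|\theta^\hh_s(x)|+e^{-|x|}|V^\hh_s(x)|$ is bounded. They satisfy
\begin{equation}\label{bounds}
[\theta^\hh]_{t,k}\le C,\qquad[V^\hh]_{t,k}\le Ce^{|k|}.
\end{equation}
In particular, $|\theta^\hh|\le C$, $|\theta^\hh_x|_j\le C$ and
$|V^\hh|\le Ce^{|x|}$. The fields at $\hh$ depend only on the values of the
strategy at $\hh$ and at its extensions.
\end{theorem}

\begin{proof}
{\bf Step 1.} Fix $\hh$ and a bounded $q$. In the term $bw_x$ of $A$, replace
the factor $w_x$, on each $I_j$, by its projection onto the ball of radius $R$
in $L^2(I_j)$. By \eqref{cell}, Lemma \ref{linear}(ii) applies to the modified
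equation. Its solution $\theta$ satisfies
\begin{equation}\label{apriori}
|D\theta-\cP\theta|\le C\big(\Lambda\theta+1+\sup_{x,e}|q|\big),
\end{equation}
with $C$ independent of $R$. Lemmas \ref{energy} and \ref{linear}(i) give
$|\theta_x(t)|_k+[\theta]_{t,k}\le C(1+\sup|q|)$. For large $R$ the projection
is therefore inactive, and $D\theta=A(\theta,q)$.

Every solution of this equation obeys \eqref{apriori}. By \eqref{cell}, two
solutions $\theta,\theta'$ with data $q,q'$ thus satisfy
\begin{equation}\label{diff}
|(D-\cP)(\theta-\theta')|_j\le M|\Lambda(\theta-\theta')|_j+M\sup_{x,e}|q-q'|,
\end{equation}
where $M$ depends only on a bound for $q$ and $q'$. In particular, the solution
is unique.

{\bf Step 2.} Let $\vartheta(\hh,x)$ be bounded and Borel. For each $\hh$,
apply Step 1 with $q=\one_{\{m\ne0\}}\vartheta(\hh',x')$, and put
$\mathcal T\vartheta(\hh,x)=\theta_s(x)$. Let
$|\vartheta|_{(\alpha)}=\sup_{\hh,x}e^{\alpha s}|\vartheta(\hh,x)|$. Then
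$|q_t|\le e^{-\alpha t}|\vartheta|_{(\alpha)}$. By \eqref{apriori} and the two
lemmas,
\[
|\mathcal T\vartheta|_{(\alpha)}\le C_\alpha+C\alpha^{-1/4}|\vartheta|_{(\alpha)}.
\]
Fix $\alpha_1$ with $C\alpha_1^{-1/4}\le1/2$. The ball
$\{|\vartheta|_{(\alpha_1)}\le2C_{\alpha_1}\}$ is invariant and contains every
bounded fixed point. On this ball, \eqref{diff} holds with a fixed $M$, so
\[
|\mathcal T\vartheta-\mathcal T\vartheta'|_{(\alpha)}
\le C\alpha^{-1/4}|\vartheta-\vartheta'|_{(\alpha)}.
\]
For large $\alpha$, the map $\mathcal T$ is a contraction. Its fixed point
gives the family $\theta^\hh$.

{\bf Step 3.} Given $\theta$, the equation for $V$ is linear with bounded
coefficients. Both $\|l\|_{t,k}$ and $|\Phi|_{H^1(\mu_kdx)}$ are at most
$Ce^{|k|}$. Repeat Step 2 with the norm
$\sup e^{\alpha s-|x|}|\vartheta(\hh,x)|$, using
$\int e^{2|x|}\mu_k\,dx\le Ce^{2|k|}$. The resulting map is affine, with
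Lipschitz constant $C\alpha^{-1/4}$. Its fixed point gives $V^\hh$, and Lemma
\ref{linear}(i) gives \eqref{bounds}.

The last assertion holds for all the iterates started from zero, and hence for
their limit.
\end{proof}

Let $r^\hh$ be a family with $\|r^\hh\|_{t,k}\le C$ for all $\hh,t,k$. Along any
solution, for $0<\delta\le1$,
\begin{equation}\label{slice}
E\Big[\int_t^{(t+\delta)\wedge T}|r^{\hh_{t'}}(t',x_{t'})|dt'\Big|\cF_t\Big]
\le C\delta^{1/4}.
\end{equation}
Indeed, apply Lemma \ref{IW}(i) to $r\one_{[t,t+\delta]}$, with $Z=1$ and
$\alpha=1/\delta$, at each time $t\vee\tau_i$ for which $[\tau_i,\tau_{i+1})$
meets $[t,t+\delta]$. The conditional expectation of the number of these times
is at most $1+\nu(\cE)$. We may take $r=1+\theta_x^2$ in \eqref{slice}, because
$|\theta_x^2|_j\le C|\Lambda\theta|_j$.

\begin{theorem}\label{solv}
Let {\bf (A1)}--{\bf (A3)} hold. For each strategy, \eqref{state}--\eqref{obs}
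has a solution. Every solution satisfies $y_t=\theta^{\hh_t}_t(x_t)$ and, a.e.,
$\Theta_t=\Theta[\theta^{\hh_t},q](t,x_t)$. Moreover,
\begin{equation}\label{Jrep}
J(u)=V^\emptyset_0(x_0)+\Gamma(\theta^\emptyset_0(x_0)),\qquad
E\int_0^TZ_t^2\big(V_x^2+(\psi^V)^2\big)(t,x_t)\,dt<\infty ,
\end{equation}
where $V$ stands for $V^{\hh_t}$ in the integral.
\end{theorem}

\begin{proof}
Write $\hat y_t=\theta^{\hh_t}_t(x_t)$ and
$\hat\Theta_t=\Theta[\theta^{\hh_{t-}},q](t,x_{t-})$. The forward equation is
\[
dx_t=b(\Theta_t)dt+\sum_i\sigma_idW^i_t+\int_\cE f\,N(de,dt).
\]
Solve it first without drift, together with \eqref{obs}, from one atom of $N$
to the next. Between atoms it is a Lipschitz SDE with random coefficients.
Then apply Girsanov's theorem to $W^1$, with the bounded kernel
$b(\hat\Theta_t)/\sigma_1$. This gives a basis on which the drift is
$b(\hat\Theta_t)$.

Consider any such process $x$ with a bounded drift $b_t$. At an atom $(t,e)$,
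observed or not, $\hat y$ jumps by $\Delta\theta+q$. Lemma \ref{IW}(ii), applied
on each interval $[\tau_i,\tau_{i+1})$, shows that $\hat y$ has the martingale
integrands listed in $\hat\Theta$ and the drift
\[
-g(\hat\Theta_t)+\big(b_t-b(\hat\Theta_t)\big)\theta_x .
\]
For $b_t=b(\hat\Theta_t)$ this is the backward equation. As $\hat y$ is bounded,
It\^o's formula for $\hat y^2$ gives $E\int|\hat\Theta|^2dt<\infty$. This
proves existence.

Now take any solution. By {\bf (A2)} and the usual conditional estimate for
Lipschitz backward equations, $y_t^2+E[\int_t^T|\Theta|^2dt'|\cF_t]\le C$. The
drift of $y-\hat y$ is bounded by $C(1+|\theta_x|)|\Theta-\hat\Theta|$.
Therefore
\[
|y_t-\hat y_t|^2+\tfrac12E\Big[\int_t^T|\Theta-\hat\Theta|^2dt'\Big|\cF_t\Big]
\le CE\Big[\int_t^T(1+\theta_x^2)|y-\hat y|^2dt'\Big|\cF_t\Big].
\]
Take essential suprema on $[T-\delta,T]$ and use \eqref{slice} with a small
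$\delta$. This gives $y=\hat y$ and $\Theta=\hat\Theta$ on that interval, and
then, by iteration, on $[0,T]$.

Finally, Lemma \ref{IW}(ii) and \eqref{fields} show that
$Z_tV^{\hh_t}_t(x_t)+\int_0^tZl\,dt'$ is a local martingale. Its supremum is
square integrable by \eqref{mom} and \eqref{pot}. Its Brownian integrands are
$Z\sigma_1V_x$ and $Z(\sigma_2V_x+\psi^V+hV)$. Both parts of \eqref{Jrep}
follow.
\end{proof}

\begin{remark}\label{degenerate}
Theorem \ref{solv} fails if {\bf (A3)} is weakened to
$\sigma_1^2+\sigma_2^2\ge\kappa$, even for smooth data without jumps. Let
$\chi\in C_c^\infty(\R)$ be the identity on $[-1,1]$. Take $T=\pi/2$, $U=\R$,
$x_0=0$, and
\[
\sigma_1=b_1=\phi=l=\Phi=0,\quad\sigma_2=\sigma_3=1,\quad
h=-\chi(y),\quad g=\chi(x-v),\quad\Gamma(y)=y.
\]
For the strategy $u_t=Y_t$, each $c\in[-1,1]$ gives a solution
$x_t=W^2_t+c\sin t$, $y_t=c\cos t$. Its cost is $c$.
\end{remark}

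\section{Global Maximum Principle with State-Dependent Observation Jumps}

Throughout this section {\bf (A1)}--{\bf (A3)} hold. We fix a strategy
$\bar u$, its fields $\theta^\hh,V^\hh$, and a solution
$(\bar x,\bar\Theta,Y)$ with density $Z$.

\subsection{Spike variation}

Fix $v\in U$ and a strategy $u$. On a small set we shall use the action $v$. If
a jump is observed on that set, we follow $u$ from then on.

Let $A^{v,u}$ and $G^{v,u}$ denote $A(\theta^\hh,q)$ and
$G(\theta^\hh,V^\hh,q,Q)$, computed as follows. The coefficients, and
$m,x',\hh'$, are those of the pair $(v,u)$. The continuation values $(q,Q)$ are
given by \eqref{cont} with the fields of $u$. The arguments $\theta^\hh,V^\hh$
remain the fields of $\bar u$. Put
\[
\delta A=A^{v,u}-A^{\bar u^\hh_t,\bar u},\qquad
\delta G=G^{v,u}-G^{\bar u^\hh_t,\bar u}.
\]
By \eqref{bounds},
\begin{equation}\label{dAdG}
\|\delta A\|_{t,k}\le C,\qquad\|\delta G\|_{t,k}\le Ce^{|k|}.
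\end{equation}

We need a norm on $\bS$ that does not involve $Dw$:
\[
\|w\|_*=\|w_{xx}\|+\|\psi^w_x\|+\|\Lambda w\|+\sup_xe^{-p|x|}|w_s(x)|\le C[w].
\]
Let $\ep$ run through $1/2,1/3,\dots$. For an integer $\ell\ge1$, put
\[
O_{\ep,\ell}=\bigcup_{i=0}^{\ell-1}
\Big(s+i\tfrac{T-s}{\ell},\ s+(i+\ep)\tfrac{T-s}{\ell}\Big],\qquad
\chi_\ell=\ep^{-1}\one_{O_{\ep,\ell}}-1 .
\]

\begin{lemma}\label{osc}
Fix $\ep$ and $r\in\bL$. Let $Dw^\ell=\frac\kappa2w^\ell_{xx}+\chi_\ell r$ and
$w^\ell_T=0$. Then $\|w^\ell\|_*\to0$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Since $|\chi_\ell|\le1/\ep$, Lemma \ref{linear}(i) and density reduce the claim
to $r=\zeta_t\varphi(x)$, with $\zeta$ bounded and $\varphi\in C_c^\infty$. We
have $\chi_\ell\to0$ weakly$^*$ in $L^\infty(s,T)$. Hence
$\sup_t|\int_t^T\chi_\ell\zeta\,dt'|\to0$ boundedly. By Doob's inequality and
the It\^o isometry, $\tilde w^\ell_t=\varphi\,E_t\int_t^T\chi_\ell\zeta\,dt'$
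satisfies $\|\tilde w^\ell\|_*\to0$. The difference $w^\ell-\tilde w^\ell$
solves the same equation with source $\frac\kappa2\tilde w^\ell_{xx}$, so it
tends to zero in $\bS$.
\end{proof}

Fix $n\ge0$ and a nonanticipative set $S$ of triples $(\hh,t,\omega)$ with
$|\hh|=n$. For each such $\hh$, apply Lemma \ref{osc} to $\one_S\delta A$ and to
$\one_S\delta G$. Let $\ell(\ep,\hh)$ be the least $\ell$ for which the two
solutions, denoted by $w^\ep$ and $\hat w^\ep$, satisfy
\begin{equation}\label{small}
\|w^\ep\|_*+\|\hat w^\ep\|_*\le\ep .
\end{equation}
It is Borel in $\hh$. For $|\hh|<n$, put $w^\ep=\hat w^\ep=0$. The spike set is
\[
\cO_\ep=\{(\hh,t,\omega)\in S:\ t\in O_{\ep,\ell(\ep,\hh)}\}.
\]
Define the strategy $u^\ep$ as follows. On $\cO_\ep$ it equals $v$. On the
histories whose $(n+1)$st jump occurred in $\cO_\ep$ it equals $u$. Everywhere
else it equals $\bar u$. Since $s\notin O_{\ep,\ell}$, the reaction to the
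$n$th jump is unchanged. Denote the fields of $u^\ep$ by
$\theta^{\ep,\hh},V^{\ep,\hh}$. From now on, constants may depend on $n$.

\subsection{Variational equations}

Unless marked otherwise, coefficients and operators now refer to $\bar u$. Put
\begin{align*}
A_\Theta&=\theta_xb_\Theta+g_\Theta,\\
G_\Theta&=V_xb_\Theta+(\sigma_2V_x+\psi^V)h_\Theta
+\int_\cE(\Delta V+Q)\lambda_\Theta\,d\nu+l_\Theta,\\
L(w,\dot q)&=\cP w+bw_x+\int_\cE(\Delta w+\dot q)d\nu
+\langle A_\Theta,\Theta[w,\dot q]\rangle .
\end{align*}

The derivative of the equation for $V$ contains a product of two martingale
integrands, which need not lie in $\bL$. We therefore write it with an
occupation measure. Given $\hh$ and $\xi\in\R$, start the state at $(s,\xi)$
with history $\hh$, as in the proof of Theorem \ref{solv}, and let $Z_s=1$. Let
$\tau$ be the next observed jump, and put
\[
\rho_\xi(r)=E\int_s^{\tau\wedge T}Z_t\,r(t,x_t)dt .
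\]
Lemma \ref{IW}(i) gives the first of the following bounds. H\"older's
inequality and \eqref{mom} give the second, for any process $\zeta\ge0$:
\begin{equation}\label{rho}
\rho_\xi(|r|)\le Ce^{p|\xi|}\|r\|,\qquad
\rho_\xi(e^{2p|x|}\zeta_t)\le Ce^{2p|\xi|}
\Big\|\int_s^T\zeta_tdt\Big\|_{L^{4/3}} .
\end{equation}
Both hold for every $p\ge2$. Lemma \ref{IW}(ii), applied to
$Z_tw_t(x_t)\one_{\{t<\tau\}}$, yields
\begin{equation}\label{green}
w_s(\xi)=\rho_\xi(Dw-\cM w),\qquad w\in\bS,\quad w_T=0 .
\end{equation}
By Lemma \ref{linear}(ii), this identity determines $\rho_\xi$ and shows that
it is measurable in $(\hh,\xi)$. The same computation along the fixed solution
gives, on $\{\tau_i\le T\}$,
\begin{equation}\label{markov}
E\Big[\int_{\tau_i}^{\tau_{i+1}\wedge T}Z_t\,r^{\hh_t}(t,\bar x_t)dt
\Big|\cF_{\tau_i}\Big]
=Z_{\tau_i}\,\rho_\xi(r^\hh)\big|_{\hh=\hh_{\tau_i},\ \xi=\bar x_{\tau_i}}.
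\end{equation}
This holds first for bounded families, and then for all nonnegative ones.

For $p\ge2$, put $\beta_t=C(1+|\Lambda V_t|_{\mu_0})$. Then
\begin{equation}\label{majorant}
|G_\Theta|\le e^{p|x|}\beta_t,\qquad
|\Theta[w,0]|\le Ce^{p|x|}|\Lambda w_t|_{\mu_0}.
\end{equation}
By \eqref{bounds}, $E_t\int_t^T\beta^2dt'\le C$. Hence
$E(\int_s^T\beta^2dt)^2\le C$ by \eqref{pot}. The second bound in \eqref{rho}
and H\"older's inequality now give
\begin{equation}\label{product}
\rho_\xi\big(|G_\Theta|\,|\Theta[w,0]|\big)\le Ce^{2p|\xi|}\|\Lambda w\| .
\end{equation}

Set $\dot\theta^\hh=0$ and $\dot V^\hh=0$ for $|\hh|>n$. For $|\hh|\le n$,
define by backward induction on the length
\begin{gather}
(\dot q,\dot Q)=\one_{\{m\ne0\}}
\big(\dot\theta^{\hh'}_t(x'),\dot V^{\hh'}(x')\big),\notag\\
D\dot\theta^\hh=L(\dot\theta^\hh,\dot q)+\one_S\delta A,\qquad
\dot\theta^\hh_T=0,\label{var1}\\
\dot V^\hh(\xi)=\rho_\xi\Big(\one_S\delta G
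+\langle G_\Theta,\Theta[\dot\theta^\hh,\dot q]\rangle
+\int_\cE\lambda\dot Q\,d\nu\Big).\label{var2}
\end{gather}
Since $|\theta_x|_j\le C$, Lemma \ref{linear} applies to \eqref{var1}, by
\eqref{cell}. Together with \eqref{dAdG}, it gives inductively
$[\dot\theta^\hh]_{t,k}\le C$. Thus $\dot\theta$ and $\dot q$ are bounded. By
\eqref{rho} and \eqref{product}, each term in \eqref{var2} is absolutely
integrable, with integral at most $Ce^{C|\xi|}$.

\subsection{First-order expansion}

\begin{lemma}\label{expansion}
For each history with $|\hh|\le n$ and each $\xi\in\R$,
\[
\ep^{-1}\big(\theta^{\ep,\hh}_s-\theta^\hh_s\big)(\xi)\to\dot\theta^\hh_s(\xi),
\qquad
\ep^{-1}\big(V^{\ep,\hh}_s-V^\hh_s\big)(\xi)\to\dot V^\hh(\xi).
\]
Both quotients are bounded by $Ce^{C|\xi|}$, uniformly in $\ep$ and $\hh$.
\end{lemma}

\begin{proof}
We use backward induction on $|\hh|$ and drop the index $\hh$.

Let $|\hh|=n$. By the last assertion of Theorem \ref{fieldthm}, the
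coefficients and continuation values of $u^\ep$ are those of $(v,u)$ on
$\cO_\ep$, and those of $\bar u$ elsewhere. In this case put
$\dot q^\ep=\dot Q^\ep=0$. If $|\hh|<n$, only the continuation values change.
Write them as $(q,Q)+\ep(\dot q^\ep,\dot Q^\ep)$. In both cases, using the
induction hypothesis in the second,
\[
(\dot q^\ep,\dot Q^\ep)\to(\dot q,\dot Q)\ \text{ pointwise},\qquad
|\dot q^\ep|+|\dot Q^\ep|\le Ce^{(p-1)|x|},
\]
for some $p\ge2$ depending only on $|\hh|$. We use this $p$, with $p=2$ when
$|\hh|=n$. Convergence in measure refers to the product of $dt$, Wiener measure
and $\mu_0dx$.

{\bf Step 1: the field $\theta$.} Let $d^\ep=(\theta^\ep-\theta)/\ep$. In the
difference of the two equations, first change the data on $\cO_\ep$, keeping
$\theta$ fixed. Then apply the mean value formula in $\Theta$. This gives
\begin{gather*}
Dd^\ep=L^\ep(d^\ep,\dot q^\ep)+\ep^{-1}\one_{\cO_\ep}\delta A,\\
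L^\ep(w,\dot q)=\cP^\ep w+b^\ep w_x+\int_\cE(\Delta^\ep w+\dot q)d\nu
+\langle A^\ep_\Theta,\Theta^\ep[w,\dot q]\rangle .
\end{gather*}
Here $\cP^\ep,b^\ep,\Delta^\ep,\Theta^\ep$ belong to $u^\ep$. The vector
$A^\ep_\Theta$ is $\theta_xb_\Theta+g_\Theta$, with the gradients taken for
$u^\ep$ and averaged over the segment in the mean value formula. Its factor
$\theta_x$ is the unperturbed one. So $|A^\ep_\Theta|\le C(1+|\theta_x|)$, and
\[
\|L^\ep(w,0)\|\le C\|w\|_*,\qquad\|L^\ep(0,\dot q^\ep)\|\le C .
\]
The field $R^\ep=d^\ep-\dot\theta-w^\ep$ vanishes at $T$ and satisfies
\[
DR^\ep=L^\ep(R^\ep,0)
+\big[L^\ep(\dot\theta,\dot q^\ep)-L(\dot\theta,\dot q)\big]
+L^\ep(w^\ep,0)-\tfrac\kappa2w^\ep_{xx}.
\]
By \eqref{cell}, Lemma \ref{linear}(i) applies with $M$ independent of $\ep$
and $\hh$. With \eqref{small}, we obtain
\begin{equation}\label{derr}
\|d^\ep-\dot\theta\|_*\le
C\|L^\ep(\dot\theta,\dot q^\ep)-L(\dot\theta,\dot q)\|+C\ep\le C .
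\end{equation}
Thus $\|\theta^\ep-\theta\|_*\le C\ep$. The measure of $\cO_\ep$ also tends to
zero. By {\bf (A2)}, all the coefficients and averaged gradients converge in
measure to those of $\bar u$. The difference on the right of \eqref{derr}
therefore tends to zero in measure. It is dominated by a fixed element of
$\bL$. Hence $\|d^\ep-\dot\theta\|_*\to0$, which proves both claims for
$\theta$.

{\bf Step 2: the occupation measures.} Let $\cM^\ep$ and $\rho^\ep_\xi$ belong
to $u^\ep$. They satisfy \eqref{rho} and \eqref{green}, with the same
constants. Let $r\in\bL$, for any value of the weight exponent, and solve
$Dw=\cM w+r$, $w_T=0$. By \eqref{green}, \eqref{rho} and dominated convergence,
\begin{equation}\label{weak}
\rho^\ep_\xi(r)-\rho_\xi(r)=\rho^\ep_\xi\big((\cM^\ep-\cM)w\big)\to0 .
\end{equation}

{\bf Step 3: the field $V$.} Apply \eqref{green} for $u^\ep$ to $V^\ep-V$, and
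split the source as in Step 1:
\begin{equation}\label{three}
\ep^{-1}(V^\ep_s-V_s)(\xi)
=\rho^\ep_\xi(\ep^{-1}\one_{\cO_\ep}\delta G)
+\rho^\ep_\xi\big(\langle G^\ep_\Theta,\Theta^\ep[d^\ep-\dot\theta,0]\rangle\big)
+\rho^\ep_\xi(r^\ep),
\end{equation}
where
\[
r^\ep=\langle G^\ep_\Theta,\Theta^\ep[\dot\theta,\dot q^\ep]\rangle
+\int_\cE\lambda^\ep\dot Q^\ep d\nu .
\]
The averaged gradient $G^\ep_\Theta$ contains the unperturbed $V$. So
\eqref{majorant} and \eqref{product} hold for
$G^\ep_\Theta,\Theta^\ep,\rho^\ep_\xi$.

We have
$\ep^{-1}\one_{\cO_\ep}\delta G=\one_S\delta G+D\hat w^\ep-\frac\kappa2\hat w^\ep_{xx}$.
By \eqref{green}, the first term of \eqref{three} equals
\[
\rho^\ep_\xi(\one_S\delta G)+\hat w^\ep_s(\xi)
+\rho^\ep_\xi\big(\cM^\ep\hat w^\ep-\tfrac\kappa2\hat w^\ep_{xx}\big).
\]
By \eqref{small}, \eqref{rho} and \eqref{weak}, it tends to
$\rho_\xi(\one_S\delta G)$. The second term of \eqref{three} tends to zero by
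\eqref{product} and Step 1.

For the third term, $r^\ep$ converges in measure to
$r=\langle G_\Theta,\Theta[\dot\theta,\dot q]\rangle+\int\lambda\dot Q\,d\nu$.
Moreover,
\[
|r^\ep|+|r|\le e^{2p|x|}\zeta_t,\qquad
\zeta_t=C\beta_t(1+|\Lambda\dot\theta_t|_{\mu_0}),\qquad
\Big\|\int_s^T\zeta_tdt\Big\|_{L^{4/3}}\le C.
\]
For fixed $c$, dominated convergence gives
$r^\ep\one_{\{\zeta\le c\}}\to r\one_{\{\zeta\le c\}}$ in the space $\bL$ with
exponent $2p+1$. By \eqref{rho} and \eqref{weak},
$\rho^\ep_\xi(r^\ep\one_{\{\zeta\le c\}})\to\rho_\xi(r\one_{\{\zeta\le c\}})$.
By the second bound in \eqref{rho}, the contribution of $\{\zeta>c\}$ tends to
zero as $c\to\infty$, uniformly in $\ep$. Hence
$\rho^\ep_\xi(r^\ep)\to\rho_\xi(r)$.

The limit of \eqref{three} is thus $\dot V(\xi)$. The same estimates bound each
of its terms by $Ce^{2p|\xi|}$, uniformly in $\ep$ and $\hh$. This completes
the induction.
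\end{proof}

Taking $\hh=\emptyset$ and using \eqref{Jrep}, we obtain
\begin{equation}\label{dJ}
J(u^\ep)-J(\bar u)
=\ep\big[\dot V^\emptyset(x_0)+\Gamma'(\bar y_0)\dot\theta^\emptyset_0(x_0)\big]+o(\ep).
\end{equation}

\subsection{Adjoint equation and the maximum principle}

All fields are now evaluated at $(\hh_{t-},t,W^2,\bar x_{t-})$. Let
\[
\Xi_t=\eta_{t-}A_\Theta+Z_{t-}G_\Theta
=(\Xi^0_t,\Xi^1_t,\Xi^2_t,\tilde\Xi_t)\in\mathbb H,
\]
where the adjoint process $\eta$ solves the linear equation
\begin{equation}\label{adjoint}
d\eta_t=\Xi^0_tdt+\sum_{i=1}^2\Xi^i_tdW^i_t
+\int_\cE\tilde\Xi_t(e)\tilde N(de,dt),\qquad\eta_0=\Gamma'(\bar y_0).
\end{equation}
We have $|A_\Theta|^2\le C(1+\theta_x^2)$. Also
$E\int Z^2|G_\Theta|^2dt<\infty$, by \eqref{Jrep} and \eqref{mom}. So
\eqref{adjoint} has a unique solution. After localization, Doob's inequality,
\eqref{pot} and \eqref{slice} give
\[
E\sup_{[t,t+\delta]}\eta^2\le
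CE\eta_t^2+C\delta^{1/4}E\sup_{[t,t+\delta]}\eta^2+C.
\]
Choosing $\delta$ small and iterating, we get $E\sup_t\eta_t^2<\infty$.

Define the Hamiltonian
\begin{equation}\label{Ham}
\mathcal H_t(v,u)=\eta_tA^{v,u}+Z_tG^{v,u}.
\end{equation}
The difference
$\mathcal H_t(v,u)-\mathcal H_t(\bar u_t,\bar u)=\eta_t\delta A+Z_t\delta G$ is
$dt\otimes dP$-integrable. For the first term, use \eqref{dAdG}, \eqref{slice}
and \eqref{pot}. For the second, \eqref{markov} and \eqref{rho} give the bound
$CE\sum_{\tau_i\le T}Z_{\tau_i}e^{2|\bar x_{\tau_i}|}$, which is finite by
\eqref{mom}.

Put $\dot y_t=\dot\theta^{\hh_t}_t(\bar x_t)$ and
$\dot\Theta_t=\Theta[\dot\theta,\dot q]$. The process $\dot y$ is bounded and
$\dot y_T=0$. By Lemma \ref{IW}(ii) and \eqref{var1}, its martingale integrands
are those listed in $\dot\Theta$, and its drift is
$-\langle A_\Theta,\dot\Theta\rangle-\one_S\delta A$. By the product rule,
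\[
\eta_t\dot y_t+\int_0^t\big(\one_S\,\eta\,\delta A
-Z\langle G_\Theta,\dot\Theta\rangle\big)dt'
\]
is a local martingale. Its supremum is integrable; for the last term, use
\eqref{markov} and the absolute convergence in \eqref{var2}. Hence
\begin{equation}\label{dual1}
\Gamma'(\bar y_0)\dot\theta^\emptyset_0(x_0)
=E\int_0^T\big(\one_S\,\eta\,\delta A-Z\langle G_\Theta,\dot\Theta\rangle\big)dt .
\end{equation}

Next, $Z$ is multiplied by $\lambda$ at each atom of $N$. The compensation
formula therefore gives
\[
E\int_{\tau_i\wedge T}^{\tau_{i+1}\wedge T}Z_t\int_\cE\lambda\dot Q\,d\nu\,dt
=E\big[Z_{\tau_{i+1}}\dot V^{\hh_{\tau_{i+1}}}(\bar x_{\tau_{i+1}});\
\tau_{i+1}\le T\big].
\]
Insert \eqref{var2} in \eqref{markov} and sum over $i=0,\dots,n$. The sum
telescopes to
\begin{equation}\label{dual2}
\dot V^\emptyset(x_0)
=E\int_0^TZ\big(\one_S\delta G+\langle G_\Theta,\dot\Theta\rangle\big)dt .
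\end{equation}
From \eqref{dJ}, \eqref{dual1} and \eqref{dual2},
\begin{equation}\label{final}
J(u^\ep)-J(\bar u)=\ep\,E\int_0^T\one_S
\big[\mathcal H_t(v,u)-\mathcal H_t(\bar u_t,\bar u)\big]dt+o(\ep).
\end{equation}

We can now state our main theorem.

\begin{theorem}\label{main}
Let {\bf (A1)}--{\bf (A3)} hold, and let $f_3(t,x,v,e)$ be any Borel function.
Let $\bar u$ be an optimal strategy, and take any corresponding solution of
\eqref{state}--\eqref{obs}. Let $(\theta,V)$ solve
\eqref{fields}--\eqref{cont} for $\bar u$, and let $\eta$ solve
\eqref{adjoint}. Then, for every $v\in U$ and every strategy $u$, the
Hamiltonian \eqref{Ham} satisfies
\begin{equation}\label{MP}
E\big[\mathcal H_t(v,u)-\mathcal H_t(\bar u_t,\bar u)\,\big|\,\cF^Y_t\big]\ge0,
\qquad\text{a.e. }t\in[0,T],\ P\text{-a.s.},
\end{equation}
where $(\cF^Y_t)$ is the filtration generated by the optimal observation.
\end{theorem}

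\begin{proof}
Up to a $dt\otimes dP$-null set, the conditional expectation in \eqref{MP} is a
nonanticipative function of $(\hh_t,t,W^2)$. Let $S$ be the set where this
function is negative and $|\hh|=n$. By optimality, the integral in
\eqref{final} is nonnegative. So $(\hh_t,t,W^2)\notin S$ almost everywhere.
Take the union over $n$.
\end{proof}

\begin{remark}
For $u=\bar u$, condition \eqref{MP} involves only the fields of the optimal
strategy. The freedom in $u$ is useful because $v$ may produce observations
that have probability zero under $\bar u$. Optimality says nothing about how
$\bar u$ responds to them, whereas \eqref{MP} holds for every response.
\end{remark}

\begin{remark}
To compare \eqref{MP} with \cite[Theorem 3.1]{ZS}, put
\begin{gather*}
\mathsf m=\eta\theta_x+ZV_x,\qquad\mathsf P=\eta\theta_{xx}+ZV_{xx},\\
\mathsf n^1=\sigma_1\mathsf P,\qquad
\mathsf n^2=\sigma_2\mathsf P+\eta\psi^\theta_x+Z(\psi^V_x+hV_x).
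\end{gather*}
Let $\delta$ denote the change from $(\bar u_t,\bar u)$ to $(v,u)$. Then
\begin{equation}\label{compare}
\begin{aligned}
\delta\mathcal H_t&=\mathsf m\,\delta b
+\sum_{i=1}^2\Big[\mathsf n^i\delta\sigma_i
+\tfrac12\mathsf P(\delta\sigma_i)^2\Big]+\eta\,\delta g+Z\,\delta l\\
&\quad+Z\,\delta h\,\big(\sigma_2V_x+\psi^V+V_x\delta\sigma_2\big)\\
&\quad+\int_\cE\delta\big[\eta(\Delta\theta+q)+Z\lambda(\Delta V+Q)\big]\nu(de).
\end{aligned}
\end{equation}
In the increments of the coefficients, $z^i$ is shifted by
$\theta_x\delta\sigma_i$, as in \cite{Hu17}. The first two lines have the form
of the condition in \cite{ZS}, with derivatives of the fields in place of the
adjoint processes.

In the model of \cite{ZS}, with $u=\bar u$, the observed jumps contribute
nothing to the last line. The unobserved jumps contribute finite differences
of the kind found in \cite{MMT26}. The dependence of the last line on the
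observation $m=f_3(t,\bar x_t,v,e)$, through the history $\hh'$, occurs in
neither paper.
\end{remark}

\section{An Estimation Problem with Costly Exact Readings}

Take $T=2$, $x_0=0$, $U=\{0,1\}\times\R$ and $\nu(\cE)=1$. Let
$\lambda=\sigma_3=1$ and
\begin{gather*}
\sigma_1^2=\frac2{1+t},\qquad f_3=1+v^1(2+\tanh x)\one_{[0,1]}(t),\\
l=\tfrac12v^1-(1+t)\cos(x-v^2)\one_{(1,2]}(t).
\end{gather*}
All other coefficients vanish, and {\bf (A1)}--{\bf (A3)} hold. Up to time $1$,
a jump reveals the state exactly if the sensor is on, that is, if $v^1=1$. We
call such a jump a {\it reading}. After time $1$, the controller is rewarded for
an estimate $v^2$ of the state.

Let $\gamma_t$ be the time of the last reading in $[0,t]$, or $0$ if there is
none. Put $t^*=1-\log\frac32>\frac12$.

\begin{proposition}
The following strategy $\bar u$ is optimal. The sensor is on exactly when
$t^*<t\le1$ and no reading has yet occurred. The estimate is
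$\bar u^2_t=x_{\gamma_t}$.
\end{proposition}

\begin{proof}
Fix any strategy and let $t>1$. Given $\cF^Y_t$, the increment
$x_t-x_{\gamma_1}$ is centered Gaussian with variance
$2\log\frac{1+t}{1+\gamma_1}$. Hence
\[
(1+t)E[\cos(x_t-u^2_t)|\cF^Y_t]=(1+\gamma_1)\cos(x_{\gamma_1}-u^2_t).
\]
So $u^2_t=x_{\gamma_1}$ is the best estimate, and it remains to maximize
$E[\gamma_1-\frac12\int_0^1u^1_tdt]$.

Put $R(t)=t+\frac12-\frac32e^{t-1}$ on $[t^*,1]$, and $R(t)=t^*-\frac12$ on
$[0,t^*]$. Then $R(1)=0$ and $-R'=(t-\frac12-R)^+$. Consider the process
\[
\gamma_t+R(t)\one_{\{\gamma_t<1/2\}}-\frac12\int_0^tu^1_{t'}dt',\qquad t\le1 .
\]
If $t<\frac12$ or $\gamma_t\ge\frac12$, its drift is
$u^1_t(t-\gamma_t-\frac12)\le0$. Otherwise its drift is
$R'+u^1_t(t-\gamma_t-\frac12-R)\le0$. It is therefore a supermartingale. Under
$\bar u$ the drift vanishes, which proves optimality.
\end{proof}

Here $\eta=0$ and $Z=1$. Let $t\le1$, and suppose that no reading has occurred.
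Then $E[V^{\hh_t}_t(\bar x_t)|\cF^Y_t]=-1-R(t)$. A reading at time $t$ changes
the continuation cost to $-1-t$, while a jump of size $1$ leaves it unchanged.
Thus
\[
E\big[\mathcal H_t((1,\bar u^2_t),\bar u)-\mathcal H_t((0,\bar u^2_t),\bar u)
\big|\cF^Y_t\big]=\tfrac12-\big(t-R(t)\big).
\]
This is positive for $t<t^*$ and negative for $t>t^*$, so its sign gives
exactly the optimal switching rule.

The quantity $t-R(t)$ is the value of a reading, and it comes entirely from the
last line of \eqref{compare}. Without that line the difference would be
$\frac12$, and the condition would force the sensor to stay off. The optimal
strategy violates that condition on a set of positive measure.

\section{Concluding remarks}

For a scalar state and a finite jump measure, and under {\bf (A1)}--{\bf (A3)},
we have obtained a global maximum principle in which the observation jumps
depend arbitrarily on the state and the control. The observation drift may
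depend on the backward components, and unobserved jumps may occur during the
spike.

The dimension of the state enters through Lemmas \ref{energy} and \ref{linear}.
We have not treated a multidimensional state, unbounded forward coefficients,
or a state-dependent coefficient $\sigma_3$. In the last case the quadratic
variation of $Y$ reveals a function of the state at all times, so the splitting
at jump times no longer applies.

\section*{Appendix: Proof of Lemma \ref{IW}}

Let $\varrho_i\ge0$ be standard mollifiers in $x$, and write $w^i=w*\varrho_i$.
Then $w^i_t(x)$ is the inner product in $L^2(\mu_0dx)$ of the continuous
semimartingale $w_t$ with $\varrho_i(x-\cdot)/\mu_0$. The latter is a smooth
Hilbert-space-valued function of $x$. It\^o's formula and the product rule
therefore give (ii) for $w^i$.

{\it Proof of (i).} First let $r\ge0$ be bounded and continuous in $x$. Define
\[
Fw=\max_{(a,\sigma)\in\mathcal K}\big(\tfrac12aw_{xx}+\sigma\psi^w_x\big)
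+C_0\Lambda w .
\]
The difference of the maxima for $w$ and $w'$ lies between the values of
$\cP^\pi(w-w')$ at the two maximizers. By convexity of $\mathcal K$, it equals
$\cP^\pi(w-w')$ for some field $\pi$. Lemma \ref{linear} gives a solution of
$Dw=Fw+r$, $w_T=0$, with $[w]_{t,k}\le C\|r\|_{t,k}$.

The operator $F$ is sublinear and commutes with translations. Hence
$Dw^i\ge Fw^i+r^i$. The drift of $Z_tw^i_t(x_t)$ is $Z_t$ times
\[
-Dw^i+\tfrac12(\sigma_1^2+\sigma_2^2)w^i_{xx}+\sigma_2\psi^{w^i}_x+bw^i_x
+h(\sigma_2w^i_x+\psi^{w^i})+\int_\cE\lambda[w^i(x+f)-w^i(x)]d\nu .
\]
If $C_0$ is large enough, this expression is at most $-r^i$. By Lemma
\ref{energy} and \eqref{mom}, $\sup_t|Z_tw^i_t(x_t)|$ is integrable.
Localization gives
\[
E\Big[\int_t^TZ_{t'}r^i(t',x_{t'})dt'\Big|\cF_t\Big]\le Z_tw^i_t(x_t).
\]
Let $i\to\infty$. By Lemma \ref{energy},
$\sup_{I_k}|w_t|\le C\alpha^{-1/4}\|r\|_{t,k}$. This proves (i) for such $r$.

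The inequality is preserved under bounded pointwise limits. It thus extends to
all bounded fields by a monotone class argument, and to $\bL$ by monotone
convergence. In particular, the integrals along $x$ do not depend on the
versions chosen for elements of $\bL$.

{\it Proof of (ii).} We have $w^i\to w$ in $\bS$. By (i) with $Z=1$, the drift
terms converge in $L^1(dt\otimes dP)$. The differences of the Brownian and
Poisson integrands are bounded by
$Ce^{p|x_{t-}|}|\Lambda(w^i-w)_t|_{\mu_0}$. Since the paths of $x$ are bounded,
the corresponding integrals converge in probability, uniformly in $t$. By Lemma
\ref{energy}, so does $w^i_t(x_t)$. This proves (ii).

Finally, let $s$ be a stopping time. The increments of $W^2$ after $s$ form a
Brownian motion independent of $\cF_s$. By Fubini's theorem, the BSPDEs and
their estimates remain valid when an $\cF_s$-measurable parameter is
substituted into the jointly Borel versions. The arguments above then apply
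conditionally on $\cF_s$. \qed

\end{document}
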